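\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\sf E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\bc}{\mathbf c}
\newcommand{\ut}{\underline\tau}

\title{Testing many constraints in high-dimensional expectile regression:\\ joint de-biasing and the critical sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests of $m$ linear constraints in an expectile regression with $p\ge n$ covariates, sparsity $s$ and an unknown design, where $m$ may grow almost as fast as $n$. For a group of $m$ coefficients, we show that the critical sparsity for reaching the oracle detection rate $m^{1/4}n^{-1/2}$ is $\min\{n^{1/2}m^{1/4},\,nm^{-1/2}\}$, up to one factor $\ln p$. It rises from $n^{1/2}$ to $n^{2/3}$ and then falls back as constraints are added. For $m\le n^{2/3}$ the minimax separation is exactly of order $m^{1/4}n^{-1/2}+s\ln p/n$. The optimal test de-biases all constraints jointly and needs no sparsity of the inverse Hessian. A polynomial-time version has a normal null limit and the oracle rate whenever $s\ln p=o(\sqrt n)$, the condition needed for a single coefficient. Under the bipartite planted clique conjecture, this condition cannot be improved in polynomial time except by logarithms. To our knowledge these results are new even for least squares.
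\end{abstract}

\section{Introduction}

Expectile regression (Newey and Powell, 1987) describes how covariates move the whole distribution of a response, and it contains least squares as a special case. When the number $p$ of covariates exceeds the sample size $n$, an $s$-sparse coefficient vector can be estimated by penalization (Gu and Zou, 2016; Man et al., 2024). Many questions, however, concern a large block of coefficients at once, such as all genes in a pathway or all lags of a family of economic series.

Li et al.\ (2024) carried the de-biasing method of Zhang and Zhang (2014), van de Geer et al.\ (2014) and Javanmard and Montanari (2014) over to expectile regression. They obtained a Wald test for a fixed number $m$ of constraints, assuming a sparse inverse Hessian and eight moments. They left open the case in which the dimension of the tested parameter grows.

This case is not settled for least squares either. Without nuisance parameters, the smallest detectable Euclidean departure from $m$ constraints has order
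\[
\delta_0=m^{1/4}n^{-1/2};
\]
see Ingster et al.\ (2010). We call $\delta_0$ the oracle rate. For $m=1$ and an unknown design, it can be reached in the presence of a sparse nuisance exactly when $s\ln p\lesssim\sqrt n$ (Cai and Guo, 2017; Javanmard and Montanari, 2018).

For growing $m$, adding up the coordinatewise remainders leads to the stronger condition $s\ln p=o(\sqrt{n/m})$. Mitra and Zhang (2016) describe this obstacle and overcome it under group sparsity. Maximum-type tests (Zhang and Cheng, 2017; Dezeure et al., 2017) allow large groups but are designed for alternatives with one large coordinate. The test of Guo et al.\ (2021) allows any group size, at the price of an enlarged variance that limits its separation to order $n^{-1/4}$. Chen et al.\ (2023) and Yang et al.\ (2022) study quadratic score tests, which require restrictions on the dependence between tested and nuisance covariates, or a known or sparse regression of the former on the latter. Lim et al.\ (2026) consider heteroscedasticity-robust tests of many restrictions in linear models. Xie and Huang (2026) give separation rates and computational barriers for one constraint with a general loading. We know of no result that identifies how much sparsity a test of $m$ constraints really needs.

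We answer this question for all $m=o(n/\ln p)$. Put
\begin{equation}\label{crit}
s^*(n,m)=\min\{n^{1/2}m^{1/4},\ nm^{-1/2}\}.
\end{equation}
There are four contributions. First, we construct a Wald-type test with exact asymptotic size that attains $\delta_0$ when $s\ln p=o(s^*)$. Many constraints can therefore be tested optimally at sparsity levels where a single coefficient cannot. Secondly, we prove that both branches of \eqref{crit} are necessary. The decreasing branch needs a new least favourable pair, in which the nuisance signal is detectable but its contribution to the tested block is not. Thirdly, a polynomial-time version attains $\delta_0$ when $s\ln p=o(\sqrt n)$, whatever $m$ is, and a reduction from bipartite planted clique matches this range up to logarithms. Finally, our tests use no node-wise regression. They allow a dense inverse Hessian, heteroscedastic errors with four moments, and a misspecified conditional expectile.

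Several tools are borrowed. Predictable de-biasing weights were used for adaptively collected data by Deshpande et al.\ (2018, 2023). We choose ours by Blackwell's (1956) approachability principle, in the potential form of Cesa-Bianchi and Lugosi (2003), with the trace exponential of Ahlswede and Winter (2002). Testing on one fold along a direction found on another follows Kim and Ramdas (2024), and stopping at a fixed observed variance follows Lai and Siegmund (1983). The new steps in the upper bound are a steering rule that works for every Hessian at once, and its application to the cross-products of the de-biasing errors.

Section~\ref{s2} states the problem and Section~\ref{s3} constructs the tests. Section~\ref{s4} gives the assumptions and results, and Section~\ref{s5} concludes. The proofs are in the Appendix.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|v\|_0$ for the number of nonzero entries, and $\langle P,Q\rangle=\tr(P^\top Q)$. For an index set $G$, $v_G$ is the subvector, padded with zeros when necessary, and $S_{\cdot G}$ is the block of columns. Throughout, $k=s\ln p$ and $\ut=\min\{\tau,1-\tau\}$. The positive constants $c,C$ may change from line to line and do not depend on $n,p,m,s$ or on the law of the data. Limit statements hold along every sequence of admissible laws, and hence uniformly.

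\section{Expectile regression and the testing problem}\label{s2}

Fix $\tau\in(0,1)$ and let
\[
w(x)=|\tau-\mathbb I(x<0)|,\qquad \rho_\tau(x)=w(x)x^2,\qquad \psi(x)=w(x)x .
\]
We observe $3n$ independent copies of $(y,X)\in\mathbb R\times\mathbb R^p$, divided into folds $0,1,2$ of size $n$. The model is
\begin{equation}\label{model}
y=X^\top\beta^*+\epsilon,\qquad \E[X\psi(\epsilon)]=0 .
\end{equation}
Thus $\beta^*$ minimizes $\E\rho_\tau(y-X^\top\beta)$. We do not require $\E[\psi(\epsilon)\mid X]=0$.

Let $R$ be an $m\times p$ matrix of full row rank, normalized so that $RR^\top=I_m$, and let $\bc\in\mathbb R^m$. With $u=R\beta^*-\bc$, we test
\begin{equation}\label{hyp}
{\sf H}_0:u=0\qquad\text{against}\qquad{\sf H}_1(\delta):\|u\|\ge\delta .
\end{equation}
Two settings are treated together.
\begin{itemize}
\item[(S)] \emph{General constraints.} $R$ and $\bc$ are arbitrary and $\|\beta^*\|_0\le s$. We put $G=\emptyset$.
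\item[(G)] \emph{A group of coefficients.} $R\beta=\beta_G$ with $|G|=m$, $\bc=0$ and $\|\beta^*_{G^c}\|_0\le s$. The tested block $\beta^*_G$ is unrestricted, as in the classical Wald test.
\end{itemize}
In both settings $\|\beta^*_{G^c}\|_0\le s$ and $\|\beta_G^*\|\le\|u\|$.

Fix $\alpha\in(0,1/4)$. The \emph{minimax separation} $\delta^*$ is the infimum of those $\delta$ for which some test of \eqref{hyp} has both error probabilities at most $\alpha$, over all laws in setting (G) that satisfy Assumption~\ref{a1} below.

\section{The joint de-biasing method}\label{s3}

The method uses the sparsity bound $s\geq1$, the constant $K$ of Assumption~\ref{a1}, and a sufficiently large constant $A=A(K,\tau)$.

\subsection{The de-biased estimator}

On fold 0 compute
\[
\hat\beta\in\arg\min_\beta\ \frac1{2n}\sum_{i=1}^n\rho_\tau(y_i-X_i^\top\beta)+\lambda\|\beta\|_1,\qquad \lambda=A\sqrt{\ln p/n}.
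\]
The initial estimator $\tilde\beta$ is a thresholded version of $\hat\beta$. Outside $G$, keep the $s$ entries of largest magnitude and set the others to zero. Keep the block $\hat\beta_G$ if $\|\hat\beta_G\|>A\sqrt s\lambda$, and otherwise set it to zero. Let $\Delta=\tilde\beta-\beta^*$.

The rest of the construction is run separately on folds $j=1,2$, and we drop the index $j$ when possible. Number the observations of the fold by $t=1,\dots,n$. Put $\tilde\epsilon_t=y_t-X_t^\top\tilde\beta$ and $\tilde w_t=w(\tilde\epsilon_t)$. Let $M_t$ be an $m\times p$ matrix that depends only on fold 0 and on the first $t-1$ observations of the current fold. Define
\begin{equation}\label{uhat}
\xi_t=M_tX_t\psi(\tilde\epsilon_t),\qquad \hat u(t)=\frac1n\sum_{i\le t}(R\tilde\beta-\bc+\xi_i),
\end{equation}
and
\[
U_t=\tilde w_tM_tX_tX_t^\top-R,\qquad S_t=\sum_{i\le t}U_i,\qquad Q_t=S_t^\top S_t-\sum_{i\le t}U_i^\top U_i .
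\]
Let $\bar\psi=\E[X_t\tilde w_t\epsilon_t\mid\text{fold }0]$ and $e_t=M_t(X_t\tilde w_t\epsilon_t-\bar\psi)$. Since $\psi(\tilde\epsilon_t)=\tilde w_t(\epsilon_t-X_t^\top\Delta)$,
\begin{equation}\label{dec}
\hat u(t)=\frac tn u+Z(t)+D(t),\qquad Z(t)=\frac1n\sum_{i\le t}e_i,\qquad D(t)=\frac1n\Big(\sum_{i\le t}M_i\bar\psi-S_t\Delta\Big).
\end{equation}
Here $Z$ is a martingale. The task is to make the Euclidean norm of $S_t\Delta$ small.

\subsection{De-biasing matrices from sequential balancing}\label{s32}

Let $\kappa=K^2/\ut$. Under Assumption~\ref{a1}, the weighted Hessian $H=\E[\tilde w_tX_tX_t^\top\mid\text{fold }0]$ satisfies $H\succeq\kappa^{-1}I$. The conditional mean of $U_t$ is $M_tH-R$. We do not try to make this mean small, which would require an estimate of $H^{-1}$. We only control its sign in one direction.

\begin{lemma}\label{steer}
(The steering rule). Write an $m\times p$ matrix as $\Lambda=PO$, with $P\succeq0$ and $OO^\top=I_m$. Then $M=-\kappa O$ satisfies $\langle\Lambda,MH-R\rangle\le0$ for every $H\succeq\kappa^{-1}I$.
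\end{lemma}

The direction $\Lambda$ will be the gradient of a potential. Choose an integer $r\in[1,s]$. For each set of $r$ coordinates, take a $1/2$-net of its unit sphere with at most $5^r$ points, and let $\cD$ be the union of these nets. Put
\[
\ell=r\ln(5p),\qquad B=2A\sqrt{n(m+\ell)},\qquad \eta_1=\frac1B\sqrt{\frac\ell n},\qquad \eta_2=\sqrt{\frac{\ln n}{nm}},
\]
so that $|\cD|\le e^\ell$. For an $m\times p$ matrix $S$, let $\cH(S)=\begin{pmatrix}0&S_{\cdot G}\\S_{\cdot G}^\top&0\end{pmatrix}$; this is the $m\times m$ zero matrix if $G=\emptyset$. Define
\begin{equation}\label{pot}
\Phi_t(S,Q)=\frac{e^{-A\ell t/n}}{|\cD|^2}\sum_{d,d'\in\cD}\cosh(\eta_1d^\top Qd')+\frac{n^{-At/n}}{2m}\tr\exp\{\eta_2\cH(S)\}.
\end{equation}
Let $\Lambda_t$ be the gradient at $U=0$ of
\[
U\longmapsto\Phi_t\big(S_{t-1}+U,\ Q_{t-1}+U^\top S_{t-1}+S_{t-1}^\top U\big).
\]
Factor $\Lambda_t=P_tO_t$ as in Lemma~\ref{steer}, using a singular value decomposition with a fixed rule for ties, and set
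\begin{equation}\label{Mt}
M_t=-\kappa O_t .
\end{equation}
The cost is $p^{O(r)}$ operations. For $r=1$, $\cD$ consists of the signed coordinate vectors and the cost is polynomial.

\subsection{Testing procedure}

Put
\[
\omega_r=\frac{m+k+s\sqrt{m\ln p/r}}n,\qquad \delta_r=\delta_0+\sqrt{\frac{k\omega_r}n},\qquad \vartheta=\frac{k\omega_r}{\sqrt m}+\omega_r+\frac{m\ln p}n,\qquad J=\lceil\vartheta^{-1/2}\rceil .
\]
\begin{itemize}
\item Step 1: Compute $\tilde\beta$ on fold 0.
\item Step 2: Compute $\hat u_1(\cdot)$ and $\hat u_2(\cdot)$ on folds 1 and 2 from \eqref{uhat} and \eqref{Mt}.
\item Step 3: Let $a=\hat u_1(n)/\|\hat u_1(n)\|$, or any unit vector if $\hat u_1(n)=0$. On fold 2 put $\hat V_t=n^{-1}\sum_{i\le t}(a^\top\xi_i)^2$. Let $\nu$ be the first point of the grid $\{\lceil ln/J\rceil:1\le l\le J\}$ at which $\hat V_t\ge1/10$, and let $\nu=n$ if there is none.
\item Step 4: Reject ${\sf H}_0$ if
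\[
T=\sqrt n\,a^\top\hat u_2(\nu)\big/\hat V_\nu^{1/2}
\]
exceeds the upper $\alpha$-quantile of $\cN(0,1)$.
\end{itemize}
When the sparsity is too large for $\vartheta$ to vanish, we use the cross-product $W=\hat u_1(n)^\top\hat u_2(n)$ instead, with the critical value given in Theorem~\ref{t3}.

\section{Assumptions and theoretical results}\label{s4}

\subsection{Assumptions}

\begin{assumption}\label{a1}
Model \eqref{model} holds, and for a constant $K\ge1$:\\
(i) $\E\exp\{(v^\top X)^2/K^2\}\le2$ and $\E(v^\top X)^2\ge K^{-2}$ for every unit vector $v$;\\
(ii) $\E\epsilon^4\le K^4$, and $\Pr(|\epsilon|\le x\mid X)\le Kx$ for all $x>0$.
\end{assumption}

\begin{assumption}\label{a2}
$p\ge n$, $\ln p\le n^{1/3}$ and $(s+m)\ln p=o(n)$.
\end{assumption}

Both assumptions are in force from now on. Compared with Li et al.\ (2024), we ask more of the tails of $X$, and the bound on the error distribution near zero is conditional on $X$. We drop the sparsity of the inverse Hessian, the eighth moment of the error, the bound on the row sums of $R$ and the correct specification of the conditional expectile.

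\subsection{Preliminary results}

\begin{proposition}\label{p1}
(Bounds for the initial estimator). We have $\|\Delta_{G^c}\|_0\le2s$ and, with probability tending to one,
\[
\|\Delta\|\le C\min\Big\{\sqrt{k/n}+\|u\|,\ \sqrt{(k+m\ln p)/n}\Big\},\qquad \|\Delta_G\|\le C\|u\| .
\]
\end{proposition}

\begin{theorem}\label{t1}
(Joint balance). Let $v$ be a vector determined by fold 0 with $\|v\|_0\le2s$. With conditional probability tending to one, uniformly in fold 0,
\[
\max_{t\le n}\|S_tv\|\le Cn\sqrt{\omega_r}\,\|v\|,\qquad \max_{t\le n}\|(S_t)_{\cdot G}\|\le C\sqrt{nm\ln n}.
\]
\end{theorem}

\subsection{Main results}

\begin{theorem}\label{t2}
(The Euclidean norm of the remainder). With probability tending to one,
\[
\max_{t\le n}\|D(t)\|\le C\sqrt{k\omega_r/n}+C\sqrt{\omega_r+m\ln p/n}\;\|u\| .
\]
\end{theorem}

For $r=s$, the remainder under ${\sf H}_0$ is $O(\sqrt{k(k+m)}/n)$. The coordinatewise bound is $\sqrt m\,k/n$. In particular, up to $k$ constraints can be de-biased together at the cost of one.

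\begin{theorem}\label{t3}
(Size and power).\\
(i) Suppose that $\vartheta\to0$. Under ${\sf H}_0$, $T\xrightarrow{d}\cN(0,1)$. If $\|u\|/\delta_0\to\infty$, then $T\to\infty$ in probability. The condition $\vartheta\to0$ holds in each of the cases
\[
r=1,\quad s\ln p=o(\sqrt n);\qquad\qquad r=s,\quad s\ln p=o\{s^*(n,m)\}.
\]
(ii) Suppose that $\omega_r\to0$, which is automatic for $r=s$. There is a constant $C_\alpha$ such that, for large $n$, the test that rejects when $W>C_\alpha\delta_r^2$ has both error probabilities at most $\alpha$ at separation $3C_\alpha^{1/2}\delta_r$. Moreover,
\[
\delta_s\le C\Big\{\delta_0+\frac{\sqrt{k(k+m)}}n\Big\},\qquad \delta_1\le Cm^{1/4}\Big\{\frac1{\sqrt n}+\frac kn\Big\}.
\]
\end{theorem}

The lower bounds use only correctly specified, homoscedastic Gaussian models with an intercept. They are proved under the usual restriction on $s$ (Cai and Guo, 2017):
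\begin{equation}\label{lc}
2\le s\le p^\gamma\ \text{ for a fixed }\gamma<1/2,\qquad K\ge K_0(\tau),
\end{equation}
where $K_0(\tau)$ is a sufficiently large constant.

\begin{theorem}\label{t4}
(The minimax lower bound). Under \eqref{lc}, for large $n$,
\[
\delta^*\ge c\max\Big\{\delta_0,\ \ \frac{s\ln p}n,\ \ \delta_0\Big(\frac{s\sqrt m}n\Big)^{1/6}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor}
(The critical sparsity). Assume \eqref{lc}.\\
(i) If $s\ln p=O\{s^*(n,m)\}$, then $\delta^*\asymp\delta_0$. Conversely, $\delta^*=O(\delta_0)$ implies $s\ln p=O(n^{1/2}m^{1/4})$ and $s=O(nm^{-1/2})$.\\
(ii) If $m\le n^{2/3}$, or more generally if $k$ does not satisfy $nm^{-1/2}<k<m$, then
\[
\delta^*\asymp\frac{m^{1/4}}{\sqrt n}+\frac{s\ln p}n .
\]
\end{corollary}

\begin{remark}
A quadratic statistic with $m$ degrees of freedom tolerates a squared bias of order $\sqrt m/n$. The squared remainder is at most of order $k^2/n^2+km/n^2$. Its first term does not depend on $m$, which gives the increasing branch of \eqref{crit}. Its second term grows faster than $\sqrt m$, which gives the decreasing branch.

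At $\tau=1/2$, both branches are a cost of not knowing $\Sigma=\E XX^\top$. If $\Sigma$ is known, the choice $M_t=2R\Sigma^{-1}$ makes $\hat u(n)$ conditionally unbiased, with covariance of norm $O(1/n)$. The statistic $W$ then attains $\delta_0$ with no condition on $s$ beyond Assumption~\ref{a2}.
\end{remark}

The optimal choice $r=s$ is computationally expensive. The last result indicates that this is unavoidable. In the bipartite planted clique problem ${\sf BPC}(q_0,m,s_1,m_1)$, one observes a $q_0\times m$ matrix of independent fair bits. The task is to decide whether a uniformly chosen $s_1\times m_1$ submatrix has been overwritten by ones. It is conjectured that no randomized polynomial-time algorithm has a sum of error probabilities bounded away from one, when $q_0$ and $m$ are polynomially related, $s_1=o(\sqrt{q_0})$ and $m_1=o(\sqrt m)$ (Brennan and Bresler, 2020). As usual, algorithms may use real arithmetic and sample normal and uniform variables.

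\begin{theorem}\label{t5}
(The computational lower bound). Assume \eqref{lc}, $p\le n^C$, $m\ge n^c$ and $s\sqrt m\le n$. Under the bipartite planted clique conjecture, no polynomial-time test in setting (G) has both error probabilities at most $\alpha$, for all large $n$, at separation
\[
m^{1/4}s/(n\ln^4p).
\]
\end{theorem}

Thus, when $\omega_1\to0$, the rate of the test with $r=1$ is optimal in this range among polynomial-time tests, up to logarithms. In particular, these tests miss the oracle rate once $s/(\sqrt n\ln^4p)\to\infty$.

\section{Conclusion}\label{s5}

The sparsity that optimal testing can tolerate is not monotone in the number of constraints. Ignoring logarithms, it is $n^{1/2}$ for one constraint, peaks at $n^{2/3}$ for $m=n^{2/3}$, and returns to $n^{1/2}$ as $m$ approaches $n$. In polynomial time the level $n^{1/2}$ is available for every $m=o(n/\ln p)$. None of this requires an estimate of the inverse Hessian.

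Some questions remain. On the decreasing branch, our necessary and sufficient conditions differ by a factor $\ln p$. We have not determined the order of $\delta^*$ in the window $nm^{-1/2}<k<m$. The lower bound on that branch uses a dense tested block, and sparse alternatives may be easier. Our tests use the bounds $s$ and $K$ and are optimal in rate only. Efficient constants, data-driven tuning and finite-sample performance are not studied here.

\appendix
\section*{Appendix A: Proofs of the results}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}\setcounter{lemma}{0}\setcounter{subsection}{0}

\subsection{Proof of Proposition \ref{p1}}

Let $L_n$ be the unpenalized loss on fold 0, and put $\|v\|_n^2=n^{-1}\sum_i(X_i^\top v)^2$. Up to \eqref{orc}, the constants do not depend on $A$.

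We first bound the gradient. With probability tending to one, $\max_i|\epsilon_i|\le n^{1/3}$. By H\"older's inequality, each coordinate of $X\psi(\epsilon)\mathbb I(|\epsilon|\le n^{1/3})$ has mean $O(n^{-2/3})$, and its $l$-th absolute moment is at most $C^ll!\,n^{(l-2)/3}$ for $l\ge2$. Bernstein's inequality and $\ln p\le n^{1/3}$ give
\[
\|\nabla L_n(\beta^*)\|_\infty\le C\sqrt{\ln p/n}\le\lambda/2
\]
with probability tending to one.

Next we use Lemma 12 in the supplement of Loh and Wainwright (2012). It states that if $|v^\top\Gamma v|\le x$ for all $2l$-sparse unit vectors, then $|v^\top\Gamma v|\le27x(\|v\|^2+\|v\|_1^2/l)$ for all $v$. Apply it to $\Gamma=n^{-1}\sum X_iX_i^\top-\E XX^\top$, with $x=1/(54K^2)$ and $l=\lfloor cn/\ln p\rfloor$. Its hypothesis holds with probability tending to one, by Bernstein's inequality and a net. Hence
\begin{equation}\label{re}
\|v\|^2\le C\|v\|_n^2+C\lambda^2\|v\|_1^2\qquad\text{for all }v .
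\end{equation}

Let $\mathcal A$ be a fixed set with $|\mathcal A|\le s+m$ and $\|\beta^*_{\mathcal A^c}\|\le1$. Put $v=\hat\beta-\beta^*_{\mathcal A}$ and $b=\|\beta^*_{\mathcal A^c}\|_n$. With probability tending to one, $b\le C\|\beta^*_{\mathcal A^c}\|$. The slopes of $\psi$ lie in $[\ut,1]$, so
\[
\tfrac\ut2\|\beta-\beta^*\|_n^2\le L_n(\beta)-L_n(\beta^*)-\nabla L_n(\beta^*)^\top(\beta-\beta^*)\le\tfrac12\|\beta-\beta^*\|_n^2 .
\]
Comparing the penalized loss at $\hat\beta$ and at $\beta^*_{\mathcal A}$ gives
\[
\tfrac\ut2\|\hat\beta-\beta^*\|_n^2+\tfrac\lambda2\|v\|_1\le F:=\tfrac12b^2+2\lambda\sqrt{|\mathcal A|}\,\|v\| .
\]
By \eqref{re}, $\|v\|^2\le C(F+F^2)$. Since $b\le C$ and $\lambda^2|\mathcal A|\to0$, we have $F^2\le Cb^2+o(1)\|v\|^2$. Solving for $\|v\|$ yields
\begin{equation}\label{orc}
\|\hat\beta-\beta^*\|\le C_0\big(\lambda\sqrt{|\mathcal A|}+\|\beta^*_{\mathcal A^c}\|\big).
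\end{equation}

Take first $\mathcal A=\operatorname{supp}\beta^*$. If $\|\beta^*_G\|\le1$, take also $\mathcal A=\operatorname{supp}\beta^*\setminus G$. For large $n$ we obtain, in all cases,
\[
\|\hat\beta-\beta^*\|\le C_0\min\{\lambda\sqrt{s+m},\ \lambda\sqrt s+\|\beta_G^*\|\}.
\]
Keeping the $s$ largest entries outside $G$ is a projection onto a set that contains $\beta^*$. Therefore $\|\Delta\|\le2\|\hat\beta-\beta^*\|+A\sqrt s\lambda$, which proves the bound on $\|\Delta\|$.

If $\tilde\beta_G=0$, then $\|\Delta_G\|\le\|u\|$. Otherwise
\[
A\sqrt s\lambda<\|\hat\beta_G\|\le C_0\lambda\sqrt s+(C_0+1)\|u\| .
\]
For $A\ge2C_0$ this implies $\lambda\sqrt s\le C\|u\|$, and again $\|\Delta_G\|\le C\|u\|$. \qed

\subsection{Proofs of Lemma \ref{steer} and Theorem \ref{t1}}

\begin{proof}[Proof of Lemma \ref{steer}]
We have $\langle\Lambda,MH\rangle=-\kappa\tr(POHO^\top)\le-\tr P$. Since $\tr P$ is the nuclear norm of $\Lambda$ and $\|R\|=1$, we also have $|\langle\Lambda,R\rangle|\le\tr P$.
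\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Condition on fold 0, and let $\cF_t$ be generated by the first $t$ observations of the current fold. Let $\sigma$ be the first $t$ with $\max_{d\in\cD}\|S_td\|>B$. Until $A$ is fixed in Step 2, the constants do not depend on $A$.

\emph{Step 1: the stopped potential is a supermartingale.} Work on the event $\{t\le\sigma\}\in\cF_{t-1}$. We have
\[
Q_t-Q_{t-1}=U_t^\top S_{t-1}+S_{t-1}^\top U_t .
\]
Since $\|M_t\|=\kappa$ and $\|S_{t-1}d\|\le B$ on $\cD$, the variable $h=\eta_1d^\top(Q_t-Q_{t-1})d'$ has conditional sub-exponential norm at most $C\eta_1B=C\sqrt{\ell/n}=o(1)$. We use
\begin{equation}\label{cosh}
\cosh(x+h)\le\cosh x+h\sinh x+h^2e^{|h|}\cosh x,\qquad \E[h^2e^{|h|}\mid\cF_{t-1}]\le C\ell/n .
\end{equation}

For the trace term, put $Y=\eta_2\cH(S_{t-1})$ and $Y'=\eta_2\cH(U_t)$. The Golden--Thompson inequality and $e^{Y'}\preceq I+Y'+e^{\|Y'\|}Y'^2$ give
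\begin{equation}\label{gt}
\tr e^{Y+Y'}\le\tr e^Y+\tr(e^YY')+\tr\big(e^Ye^{\|Y'\|}Y'^2\big).
\end{equation}
Let $L=\|M_tX_t\|^2+\|X_{t,G}\|^2$. By Jensen's inequality, $\E[e^{L/(Cm)}\mid\cF_{t-1}]\le2$. For a unit vector $z=(z_1,z_2)$,
\[
\|Y'\|\le\eta_2(L+1),\qquad \|Y'z\|^2\le2\eta_2^2\big[1+L\{(z_1^\top M_tX_t)^2+(z_2^\top X_{t,G})^2\}\big].
\]
Because $\eta_2m\to0$, H\"older's inequality shows that
\[
\E[e^{\|Y'\|}Y'^2\mid\cF_{t-1}]\preceq C\eta_2^2mI=C(\ln n/n)I .
\]

With the weights in \eqref{pot}, the linear terms in \eqref{cosh} and \eqref{gt} add up to $\langle\Lambda_t,U_t\rangle$. Its conditional mean is nonpositive by Lemma~\ref{steer}. The quadratic terms multiply the two parts of the potential by at most $1+C\ell/n$ and $1+C\ln n/n$. For $A\ge C$, the discount factors in \eqref{pot} absorb them. Hence $\Phi_t(S_t,Q_t)$, stopped at $\sigma$, is a nonnegative supermartingale with initial value at most 2.

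By the maximal inequality, it stays below $n$ with probability at least $1-2/n$. On this event, for all $t\le\min\{\sigma,n\}$,
\begin{equation}\label{Qb}
\max_{d,d'\in\cD}|d^\top Q_td'|\le\frac{(A+3)\ell}{\eta_1}=(A+3)B\sqrt{n\ell},\qquad \|(S_t)_{\cdot G}\|\le(A+3)\sqrt{nm\ln n}.
\end{equation}

\emph{Step 2: the process is not stopped.} We may assume $\|v\|=1$. A net of the unit sphere of $\mathbb R^m$ and a union bound over $t$ give $\max_t\|M_tX_t\|^2\le C(m+\ln n)$. Chernoff's bound and $\ell=o(n)$ give $\sum_t(X_t^\top d)^2\le Cn$ for all $d\in\cD\cup\{v\}$. Both statements hold with probability tending to one, and then
\begin{equation}\label{diag}
\sum_{t\le n}\|U_td\|^2\le Cn(m+\ln n),\qquad d\in\cD\cup\{v\}.
\end{equation}
If $\sigma\le n$, then \eqref{Qb} and \eqref{diag} imply, for every $d\in\cD$,
\[
\|S_\sigma d\|^2=d^\top Q_\sigma d+\sum_{t\le\sigma}\|U_td\|^2\le\{2A(A+3)+C\}\,n(m+\ell).
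\]
For $A$ large this is at most $B^2$, a contradiction. So \eqref{Qb} holds for all $t\le n$.

\emph{Step 3: passage to $v$.} By repeated approximation from a $1/2$-net, an $r$-sparse vector $x$ is a linear combination of elements of $\cD$ whose coefficients have absolute sum at most $2\|x\|$. Split $v$ into at most $3s/r$ such vectors with disjoint supports. This gives $v=\sum_d\alpha_dd$ with $(\sum_d|\alpha_d|)^2\le12s/r$. Therefore
\[
\|S_tv\|^2=v^\top Q_tv+\sum_{i\le t}\|U_iv\|^2\le Cn\Big\{\frac sr\sqrt{\ell(m+\ell)}+m+\ln n\Big\}\le Cn^2\omega_r.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

As in Lemma 1 of Li et al.\ (2024), $\tilde w_t\ne w(\epsilon_t)$ implies $|\epsilon_t|\le|X_t^\top\Delta|$. Given fold 0, \eqref{model} and Assumption~\ref{a1} therefore give, for every unit vector $v$,
\begin{equation}\label{psib}
|v^\top\bar\psi|=\big|\E[v^\top X_t\{\tilde w_t-w(\epsilon_t)\}\epsilon_t]\big|\le K\,\E[|v^\top X_t|(X_t^\top\Delta)^2]\le C\|\Delta\|^2 .
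\end{equation}
Apply Theorem~\ref{t1} with $v=\Delta_{G^c}$. Then
\[
\max_t\|D(t)\|\le C\big\{\sqrt{\omega_r}\,\|\Delta\|+\sqrt{m\ln n/n}\,\|\Delta_G\|+\|\Delta\|^2\big\}.
\]
Treating the cases $\|u\|\le\sqrt{k/n}$ and $\|u\|>\sqrt{k/n}$ separately, Proposition~\ref{p1} gives
\[
\|\Delta\|^2\le Ck/n+C\|u\|\sqrt{(k+m\ln p)/n}.
\]
The claim follows from Proposition~\ref{p1} and $k/n\le\omega_r$. \qed

\subsection{Proof of Theorem \ref{t3}}

Condition on fold 0, on the event in Proposition~\ref{p1}. Then $\|\Delta\|=o(1)$ under both hypotheses, and folds 1 and 2 are independent.

Assumption~\ref{a1}(ii) implies $\E[\epsilon^2\mid X]\ge1/(8K^2)$. For a unit vector $z\in\mathbb R^m$ we have $\|M_t^\top z\|=K^2/\ut$. Together with \eqref{psib} and H\"older's inequality, this gives
\begin{equation}\label{mom}
\tfrac18-o(1)\le\E[(z^\top e_t)^2\mid\cF_{t-1}]\le C,\qquad \E[|z^\top e_t|^3\mid\cF_{t-1}]\le C .
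\end{equation}
Write $Z_j=Z_j(n)$ and $D_j=D_j(n)$. It follows that
\begin{equation}\label{var}
\E\|Z_j\|^2\le Cm/n,\qquad \E(x^\top Z_j)^2\le C\|x\|^2/n\quad\text{for every fixed }x .
\end{equation}
The second bound also applies conditionally when $x$ is a function of the other fold.

\emph{Part (i): the martingale term.} Include fold 1 in the filtration of fold 2, so that $a$ is fixed. Let $V_t=n^{-1}\sum_{i\le t}\E[(a^\top e_i)^2\mid\cF_{i-1}]$. The von Bahr--Esseen and Doob inequalities in $L^{3/2}$, with \eqref{mom}, give
\[
\max_t\Big|n^{-1}\sum_{i\le t}(a^\top e_i)^2-V_t\Big|=o_p(1).
\]
Also, $a^\top(\xi_i-e_i)=a^\top M_i(\bar\psi-\tilde w_iX_iX_i^\top\Delta)$ has second moment $o(1)$. Hence $\max_t|\hat V_t-V_t|=o_p(1)$.

We have $V_n\ge1/8-o(1)$, and $V_t$ increases by $o(1)$ between grid points because $J\to\infty$. So $V_\nu$ and $\hat V_\nu$ tend to $1/10$ in probability, and $\nu\ge cn$ with probability tending to one. The martingale differences $n^{-1/2}a^\top e_t\mathbb I(t\le\nu)$ satisfy Lyapunov's condition, and their conditional variances sum to $V_\nu$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives
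\begin{equation}\label{clt}
\sqrt n\,a^\top Z_2(\nu)/\hat V_\nu^{1/2}\xrightarrow{d}\cN(0,1).
\end{equation}

\emph{Part (i): the remainder.} By Theorem~\ref{t2},
\[
\max_{j,t}\|D_j(t)\|\le C\sqrt\vartheta\,(\delta_0+\|u\|)
\]
with probability tending to one. The process $D_2(\cdot)$ does not involve fold 1. Apply \eqref{var} at each of the $J$ grid points and add the second moments. This yields
\begin{equation}\label{cross}
|Z_1^\top D_2(\nu)|=O_p\{\sqrt{J\vartheta/n}\,(\delta_0+\|u\|)\}=o_p\{(\delta_0+\|u\|)/\sqrt n\}.
\end{equation}

Suppose that $u=0$. Passing to subsequences, we may assume that $m$ is bounded or that $m\to\infty$. In the first case $\sqrt n\|D_2(\nu)\|=o_p(1)$. In the second case write
\[
n^2\|Z_1\|^2=\sum_t\|e_t\|^2+2\sum_te_t^\top\sum_{i<t}e_i .
\]
By \eqref{mom}, the variables $\|e_t\|^2/m$ have conditional means at least $1/8-o(1)$ and bounded moments of order $3/2$. So the first sum exceeds $nm/9$ with probability tending to one. The second sum is a martingale with second moment at most $Cn^2m$. Since $\|D_1\|=o_p(\delta_0)$, we get $\|\hat u_1(n)\|\ge c\sqrt{m/n}$ with probability tending to one. Therefore
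\[
\sqrt n\,|a^\top D_2(\nu)|\le\frac{Cn}{\sqrt m}\big\{|Z_1^\top D_2(\nu)|+\|D_1\|\,\|D_2(\nu)\|\big\}=o_p(1).
\]
In both cases, \eqref{dec} and \eqref{clt} give the null limit.

Now suppose that $\|u\|/\delta_0\to\infty$. Then $\max_{j,t}\|D_j(t)\|=o_p(\|u\|)$. By \eqref{var} and \eqref{cross},
\[
\hat u_1(n)^\top\{(\nu/n)u+D_2(\nu)\}=\{\nu/n+o_p(1)\}\|u\|^2 .
\]
Moreover, $\|\hat u_1(n)\|=O_p(\|u\|+\sqrt{m/n})$. Since $\sqrt n\|u\|^2/(\|u\|+\sqrt{m/n})\to\infty$, \eqref{clt} shows that $T\to\infty$ in probability.

The two sufficient conditions for $\vartheta\to0$ follow from Assumption~\ref{a2} and
\begin{equation}\label{om}
\omega_s\le2(m+k)/n,\qquad \omega_1\le(m+2k\sqrt m)/n .
\end{equation}

\emph{Part (ii).} Put $x_j=u+D_j$, so that
\[
W=x_1^\top x_2+Z_1^\top x_2+Z_2^\top x_1+Z_1^\top Z_2 .
\]
By Theorem~\ref{t2}, with probability tending to one,
\[
\big|x_1^\top x_2-\|u\|^2\big|\le\|u\|^2/4+C\delta_r^2,\qquad \|x_j\|\le2\|u\|+C\delta_r .
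\]
By \eqref{var}, the other three terms are $O_p\{(\|u\|+\delta_r)/\sqrt n+\sqrt m/n\}$. Thus, for a suitable $C_\alpha$ and large $n$,
\[
\big|W-\|u\|^2\big|\le\|u\|^2/2+C_\alpha\delta_r^2
\]
with probability at least $1-\alpha$. This gives both error bounds. The bounds on $\delta_s$ and $\delta_1$ follow from \eqref{om}, using $km/n^2\le(\sqrt m/n)(1+k^2/n)$ for the latter. \qed

\subsection{Proofs of Theorem \ref{t4} and Corollary \ref{cor}}

Put $N=3n$. Reserve one nuisance covariate for the intercept, and let $X_F$ be a block of $q\le p-m-1$ other nuisance covariates. Any remaining covariates are independent standard normal variables. Let $P(\mu,\Gamma,b)$ be the law given by
\begin{equation}\label{gm}
y\sim\cN(0,1),\qquad X_G=\mu y+\zeta,\qquad X_F=\Gamma X_G+by+\zeta',
\end{equation}
where $\zeta,\zeta'$ are standard normal vectors, independent of each other and of $y$. Collecting the terms in $y$ in the joint density shows that $y$ given $X$ is normal, with variance $\sigma^2=(1+\|\mu\|^2+\|b\|^2)^{-1}$ and slopes
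\begin{equation}\label{slopes}
\beta_G^*=\sigma^2(\mu-\Gamma^\top b),\qquad \beta_F^*=\sigma^2b .
\end{equation}
The conditional expectile has the same slopes, and its intercept is $\sigma$ times the $\tau$-expectile of $\cN(0,1)$.

If $\|\mu\|,\|\Gamma\|,\|b\|\le1$, the linear map in \eqref{gm} and its inverse have bounded norms, and $\sigma^2\in[1/3,1]$. If also $\|b\|_0\le s-1$, the law belongs to setting (G) and satisfies Assumption~\ref{a1} for $K\ge K_0(\tau)$. We call such a law admissible.

To show $\delta^*\ge\delta$, it suffices to find two priors with the following properties. They put mass $1-o(1)$ on admissible laws in ${\sf H}_0$ and ${\sf H}_1(\delta)$ respectively, and the resulting laws of the sample are within total variation distance $1/2$. Below, bold letters denote data vectors and matrices, and $\Xi,\Xi'$ denote independent matrices with independent $\cN(0,1)$ entries.

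\begin{lemma}\label{sim}
If $\|\mathbf D\|^2\le4N$ and $Y=\Theta+\Xi/\sqrt{4N}$, then
\[
\mathbf DY^\top+\{I-\mathbf D\mathbf D^\top/(4N)\}^{1/2}\Xi'
\]
is distributed as $\mathbf D\Theta^\top$ plus a standard normal matrix. A standard normal matrix $\mathbf D$ with at most $N$ rows and $m+1$ columns satisfies $\|\mathbf D\|^2\le4N$ with probability tending to one.
\end{lemma}

\begin{proof}
The columns of the noise are independent and normal with covariance $I$. The second claim follows from the usual bound on the norm of a Gaussian matrix and $m=o(N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
The first two terms follow the arguments of Ingster et al.\ (2010) and Cai and Guo (2017). In both, the null law is $P(0,0,0)$.

\emph{The first term.} Take $\Gamma=0$ and $b=0$, and let $\mu$ have independent entries $\pm c(N\sqrt m)^{-1/2}$ with fair signs. Given $\mathbf y$ with $\|\mathbf y\|^2\le2N$, the chi-squared divergence is at most $\cosh(2c^2/\sqrt m)^m-1\le e^{2c^4}-1$. This is small for small $c$, and $\|\beta_G^*\|\asymp\delta_0$.

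\emph{The second term.} Let $q=p-m-1$, and let $\mathcal S$ be a uniform subset of $F$ of size $s-1$. Take $\mu=0$ and $b=\sqrt{c\ln p/N}\,1_{\mathcal S}$. Let $\Gamma$ have first column $b$ and all other columns zero. Then $\|\beta^*_G\|\asymp k/n$.

The law of $(\mathbf y,\mathbf X_G)$ is the same as under the null. If $\mathbf x_1$ is the first column of $\mathbf X_G$, then $\mathbf X_F=(\mathbf y+\mathbf x_1)b^\top+\Xi$. On the event $\|\mathbf y+\mathbf x_1\|^2\le3N$, the conditional chi-squared divergence is at most
\[
\E p^{3c|\mathcal S\cap\mathcal S'|}-1\le\exp(s^2p^{3c}/q)-1,
\]
where $\mathcal S'$ is an independent copy of $\mathcal S$. Here we used that the hypergeometric moment generating function is bounded by the binomial one. The right side tends to zero if $3c<1-2\gamma$.

\emph{The third term.} We may assume $s\sqrt m\ge n$. Then $m\to\infty$ and $s/\sqrt n\to\infty$. Put
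\[
q=\lceil(s^2mN)^{1/3}\rceil,\qquad g^2=c_1/q,\qquad \pi=s/(2q),
\]
where $c_1>0$ is a small constant. In the rest of this proof $C$ does not depend on $c_1$. For large $n$ we have $n\le q\le s^2\le p-m-1$.

\emph{Step 1: the priors.} Let $\Gamma$ have independent $\cN(0,g^2)$ entries. Independently, let $b=\theta/\sqrt N$, where the $\theta_j$ are independent, equal to $1$ and $-1$ with probability $\pi/2$ each, and otherwise zero. Under the null prior, $\mu=\Gamma^\top b$. Under the alternative prior, $\mu\sim\cN(0,g^2\|b\|^2I_m)$ given $(\Gamma,b)$.

With probability tending to one, $s/4\le\|\theta\|_0\le s-1$, $\|\Gamma\|\le3\sqrt{c_1}\le1$ and $\|\mu\|+\|b\|\le1$. So both priors are admissible. By \eqref{slopes}, $\beta_G^*=0$ under the first. Under the second, $\mu-\Gamma^\top b\sim\cN(0,2g^2\|b\|^2I_m)$ given $b$, so with probability tending to one
\[
\|\beta_G^*\|^2\asymp\frac{ms}{qN}\asymp\frac{\sqrt m}n\Big(\frac{s\sqrt m}n\Big)^{1/3}.
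\]

\emph{Step 2: reduction to one row.} The vector $\mathbf y$ is independent of the parameters. Condition on it, and assume $h=\|\mathbf y\|/\sqrt N\le2$, which holds with probability tending to one. Rotate the rows of the data so that only the first entry of $\mathbf y$ is nonzero. The first row of $(\mathbf X_G,\mathbf X_F)$ becomes
\[
z=h\sqrt N\mu+\zeta_1,\qquad x=\Gamma z+h\theta+\zeta_1' .
\]
The other rows are $(\zeta_i,\Gamma\zeta_i+\zeta_i')$. By Lemma~\ref{sim}, they can be simulated from $\check\Gamma=\Gamma+\Xi/\sqrt{4N}$, up to an error $o(1)$ in total variation. It is therefore enough to compare the two laws of $(\check\Gamma,z,x)$.

Write $\Gamma=g_1\Gamma_1+g_2\Gamma_2$, where $g_1\Gamma_1=\E[\Gamma\mid\check\Gamma]$ is a known multiple of $\check\Gamma$, and $\Gamma_1,\Gamma_2$ are independent standard normal matrices. Then
\begin{equation}\label{g1}
g_1^2+g_2^2=g^2,\qquad g_1^2=\frac{g^4}{g^2+1/(4N)}\le4Ng^4 .
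\end{equation}
Complete $z/\|z\|$ to an orthogonal matrix $(z/\|z\|,O_z)$ by a fixed rule, and put $\sigma_z^2=1+g_2^2\|z\|^2$. The observation is equivalent to $(z,\phi,\phi',\Psi)$, where
\[
\phi=\Gamma_1z/\|z\|,\qquad \phi'=(x-g_1\Gamma_1z)/\sigma_z,\qquad \Psi=\Gamma_1O_z .
\]

\emph{Step 3: the laws given $\theta$.} Put $v=1+g^2h^2\|\theta\|^2$. Under both priors, $z\sim\cN(0,vI_m)$ given $\theta$.

Under the alternative, $(\Gamma_1,\Gamma_2)$ is independent of $(\theta,z)$. Given $(\theta,z)$, the triple $(\phi,\phi',\Psi)$ is therefore normal, with identity covariance and mean $(0,h\theta/\sigma_z,0)$.

Under the null, $z=h(g_1\Gamma_1+g_2\Gamma_2)^\top\theta+\zeta_1$. Put $f=h(g_1\theta,g_2\theta)\in\mathbb R^{2q}$. Given $(\theta,z)$, the columns of the matrix obtained by stacking $\Gamma_1$ on $\Gamma_2$ are independent, and column $l$ has law $\cN(fz_l/v,\ I-ff^\top/v)$. Consequently, the $m-1$ columns of $\Psi$ are independent with law
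\[
\cN(0,\ I-g_1^2h^2\theta\theta^\top/v),
\]
and they are independent of $(\phi,\phi')$. The latter pair is normal with mean
\begin{equation}\label{mean}
\Big(\frac{g_1\|z\|}v\,h\theta,\ \ \Big\{1+\frac{g_2^2\|z\|^2}v\Big\}\frac{h\theta}{\sigma_z}\Big)
\end{equation}
and covariance $I-f'f'^\top/v$, where $f'=h(g_1\theta,\ g_2^2\|z\|\theta/\sigma_z)$ and $\|f'\|^2\le g^2h^2\|\theta\|^2$.

\emph{Step 4: two simplifications.} Work on the event $\|\theta\|^2\le s$. First replace the null covariances by identities. For $\|f\|^2\le1/2$, the Kullback--Leibler divergence of $\cN(0,I-ff^\top)$ from $\cN(0,I)$ is at most $\|f\|^4$. By \eqref{g1} and the choice of $q$, the total divergence is at most
\[
C(mg_1^4s^2+g^4s^2)\le Cc_1^4\,\frac{mN^2s^2}{q^4}+o(1)\le Cc_1^4+o(1).
\]

Next replace $v$ by $v_0=1+g^2h^2s/2$, both in \eqref{mean} and in the law of $z$ under each prior. We have $v-v_0=O_p(\sqrt s/q)$. The conditional divergence for $z$ is $O_p(ms/q^2)=o_p(1)$. The squared change in \eqref{mean} is $O_p(s^2/q^2)=o_p(1)$, because $g^2\|z\|^2=O_p(m/q)$. By Pinsker's inequality, the two replacements together cost at most $Cc_1^2+o(1)$ in total variation.

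\emph{Step 5: averaging over $\theta$.} Now $(z,\Psi)$ is independent of $\theta$ and has the same law under both priors. Given $(z,\Psi)$, the $q$ pairs $(\phi_j,\phi_j')$ are independent with law
\[
\Pi_a=(1-\pi)\cN(0,I_2)+\tfrac\pi2\cN(a,I_2)+\tfrac\pi2\cN(-a,I_2).
\]
Here $a=a_1=h(0,1/\sigma_z)$ under the alternative. Under the null,
\[
a=a_0=a_1+\frac h{v_0}\big(g_1\|z\|,\ g_2^2\|z\|^2/\sigma_z\big).
\]
With probability tending to one $\|z\|^2\le2m$. Then \eqref{g1} gives $\|a_0-a_1\|^2\le CNg^4m=o(1)$, and $\|a_0\|,\|a_1\|\le3$.

Bound the density of $\Pi_{a_1}$ below by its first component and use convexity. This gives
\[
\chi^2(\Pi_{a_0},\Pi_{a_1})\le\frac{\pi^2}{1-\pi}\big(e^{\|a_0\|^2}+e^{\|a_1\|^2}-2e^{a_0^\top a_1}\big)\le C\pi^2\|a_0-a_1\|^2 .
\]
The Kullback--Leibler divergence for all $q$ pairs is thus at most
\[
Cq\pi^2Ng^4m\le Cc_1^2\,s^2mN/q^3\le Cc_1^2 .
\]
Altogether, the two laws of the sample are within $Cc_1+o(1)$ in total variation. This is less than $1/2$ for small $c_1$.
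\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Theorem~\ref{t3}(ii) gives
\[
(\delta^*)^2\le C(\sqrt m/n+k^2/n^2+km/n^2).
\]
The last term in parentheses is at most the first if $k\le nm^{-1/2}$, and at most the second if $k\ge m$. One of these two conditions holds whenever $m\le n^{2/3}$. The second term is at most the first exactly when $k\le n^{1/2}m^{1/4}$. Combining these facts with Theorem~\ref{t4} proves both parts.
\end{proof}

\subsection{Proof of Theorem \ref{t5}}

Put $q=p-m-1$, $q_0=\lfloor q/4\rfloor$, $s_1=s-1$ and $m_1=\lceil\sqrt m/\ln^2p\rceil$. These parameters lie in the range of the conjecture. We turn an instance of ${\sf BPC}(q_0,m,s_1,m_1)$ into a regression sample in three polynomial-time steps.

\emph{Step 1: a column for the response.} Draw a column of $q$ fair bits. With probability tending to one it contains at least $q_0$ ones. Place the input rows, in random order, beside $q_0$ randomly chosen ones, and fill the other rows with fresh fair bits. This gives a $q\times(m+1)$ matrix.

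Under the null, its entries are independent fair bits, up to $o(1)$ in total variation. In the planted case, given the new column, the planted row set $\mathcal S$ is uniform among the $s_1$-subsets of its ones. The same conditional law arises if $\mathcal S$ is first drawn uniformly and the new column is then forced to equal one on $\mathcal S$. The chi-squared divergence of that law of the new column from the uniform law is
\[
\E2^{|\mathcal S\cap\mathcal S'|}-1\le e^{s^2/q}-1\to0 .
\]
So, up to $o(1)$ in total variation, the new column may be treated as one more planted column. Let $\mathcal T$ be the set of the original $m_1$ planted columns.

\emph{Step 2: from bits to normal variables.} We use the device of Ma and Wu (2015) and Brennan et al.\ (2018). Let $h=1/\ln p$, and let $\varphi_h$ be the $\cN(h,1)$ density. Replace each one by a draw from $\varphi_h$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_h)_+$. The latter is obtained by rejection sampling from $\varphi_0$, with acceptance probability at least $1/2$, stopped after $p$ trials.

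A fair bit is mapped to a law whose distance from $\cN(0,1)$ is at most
\[
C\int(\varphi_h-2\varphi_0)_++2^{-p}\le Ce^{-c\ln^2p}.
\]
There are at most $p^2$ entries. Divide the output by $\sqrt{4N}$. Up to $o(1)$ in total variation, we obtain $Y=(b,\Gamma)+\Xi/\sqrt{4N}$. Under the null $b=0$ and $\Gamma=0$. In the planted case,
\[
b=h1_{\mathcal S}/\sqrt{4N},\qquad \Gamma=h1_{\mathcal S}1_{\mathcal T}^\top/\sqrt{4N}.
\]

\emph{Step 3: the sample.} Draw an $N\times(m+1)$ standard normal matrix $\mathbf D=(\mathbf y,\mathbf X_G)$, and construct $\mathbf X_F$ from $Y$ by Lemma~\ref{sim}. Up to $o(1)$ in total variation, the result is a sample from $P(0,\Gamma,b)$.

This law is admissible, because $\|b\|^2\le\|\Gamma\|^2\le s\sqrt m/N\le1$. In the planted case, \eqref{slopes} gives, for large $n$,
\[
\|\beta_G^*\|\ge\frac{h^2s_1\sqrt{m_1}}{12N}\ge\frac{m^{1/4}s}{n\ln^4p}.
\]
A test as in the theorem would therefore solve ${\sf BPC}(q_0,m,s_1,m_1)$ with a sum of error probabilities at most $2\alpha+o(1)<1$. This contradicts the conjecture. \qed

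\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ahlswede, R., Winter, A., 2002. Strong converse for identification via quantum channels. IEEE Trans. Inform. Theory 48, 569--579.
\item Blackwell, D., 1956. An analog of the minimax theorem for vector payoffs. Pacific J. Math. 6, 1--8.
\item Brennan, M., Bresler, G., 2020. Reducibility and statistical-computational gaps from secret leakage. Conference on Learning Theory.
\item Brennan, M., Bresler, G., Huleihel, W., 2018. Reducibility and computational lower bounds for problems with planted sparse structure. Conference on Learning Theory.
\item Cai, T.T., Guo, Z., 2017. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. Ann. Statist. 45, 615--646.
\item Cesa-Bianchi, N., Lugosi, G., 2003. Potential-based algorithms in on-line prediction and game theory. Mach. Learn. 51, 239--261.
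\item Chen, J., Li, Q., Chen, H.Y., 2023. Testing generalized linear models with high-dimensional nuisance parameters. Biometrika 110, 83--99.
\item Deshpande, Y., Javanmard, A., Mehrabi, M., 2023. Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. J. Amer. Statist. Assoc. 118, 1126--1139.
\item Deshpande, Y., Mackey, L., Syrgkanis, V., Taddy, M., 2018. Accurate inference for adaptive linear models. International Conference on Machine Learning.
\item Dezeure, R., B\"uhlmann, P., Zhang, C.-H., 2017. High-dimensional simultaneous inference with the bootstrap. TEST 26, 685--719.
\item Gu, Y., Zou, H., 2016. High-dimensional generalizations of asymmetric least squares regression and their applications. Ann. Statist. 44, 2661--2694.
\item Guo, Z., Renaux, C., B\"uhlmann, P., Cai, T.T., 2021. Group inference in high dimensions with applications to hierarchical testing. Electron. J. Stat. 15, 6633--6676.
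\item Hall, P., Heyde, C.C., 1980. Martingale Limit Theory and Its Application. Academic Press.
\item Ingster, Y.I., Tsybakov, A.B., Verzelen, N., 2010. Detection boundary in sparse regression. Electron. J. Stat. 4, 1476--1526.
\item Javanmard, A., Montanari, A., 2014. Confidence intervals and hypothesis testing for high-dimensional regression. J. Mach. Learn. Res. 15, 2869--2909.
\item Javanmard, A., Montanari, A., 2018. Debiasing the Lasso: optimal sample size for Gaussian designs. Ann. Statist. 46, 2593--2622.
\item Kim, I., Ramdas, A., 2024. Dimension-agnostic inference using cross U-statistics. Bernoulli 30, 683--711.
\item Lai, T.L., Siegmund, D., 1983. Fixed accuracy estimation of an autoregressive parameter. Ann. Statist. 11, 478--485.
\item Li, X., Li, Y.-N., Zhang, L.-X., Zhao, J., 2024. Inference for high-dimensional linear expectile regression with de-biased method. arXiv:2401.07267.
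\item Lim, D., Min, P., Tan, J.H.W., Wei, J., 2026. Honest inference for high-dimensional linear models. arXiv:2610.16503.
\item Loh, P.-L., Wainwright, M.J., 2012. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. Ann. Statist. 40, 1637--1664.
\item Ma, Z., Wu, Y., 2015. Computational barriers in minimax submatrix detection. Ann. Statist. 43, 1089--1116.
\item Man, R., Tan, K.M., Wang, Z., Zhou, W.-X., 2024. Retire: robust expectile regression in high dimensions. J. Econometrics 239, 105459.
\item Mitra, R., Zhang, C.-H., 2016. The benefit of group sparsity in group inference with de-biased scaled group Lasso. Electron. J. Stat. 10, 1829--1873.
\item Newey, W.K., Powell, J.L., 1987. Asymmetric least squares estimation and testing. Econometrica 55, 819--847.
\item van de Geer, S., B\"uhlmann, P., Ritov, Y., Dezeure, R., 2014. On asymptotically optimal confidence regions and tests for high-dimensional models. Ann. Statist. 42, 1166--1202.
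\item Xie, J., Huang, D., 2026. Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
\item Yang, W., Guo, X., Zhu, L., 2022. Score function-based tests for ultrahigh-dimensional linear models. arXiv:2212.08446.
\item Zhang, C.-H., Zhang, S.S., 2014. Confidence intervals for low dimensional parameters in high dimensional linear models. J. R. Stat. Soc. B 76, 217--242.
\item Zhang, X., Cheng, G., 2017. Simultaneous inference for high-dimensional linear models. J. Amer. Statist. Assoc. 112, 757--768.
\end{list}

\end{document}
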